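# Optimal Oracle Inequalities for Spectrally Sparse Tensor Reconstruction under a Spectral Bound on the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression for third-order tensors of low tubal rank, with a known design distribution, a closed convex constraint set and a lower isometry constant $\rho$. Assoweh, Chrétien and Tamadazte, following Koltchinskii, Lounici and Tsybakov, stated an oracle inequality with remainder $\big(\frac{1+\sqrt2}{2}\big)^2\rho^2\lambda^2r$ at tubal rank $r$, when $\lambda$ is at least twice the tubal spectral norm of the stochastic error. We determine, in every dimension, all the remainders that an estimator can guarantee for every realisation of the noise obeying this bound. The best constant is $1$, and a convex programme attains it. For a prescribed rank $r\le d/2$, where $d$ is the smaller side of a frontal slice, the best remainder is $\rho^2\lambda^2r(1-r/d)$, and it is attained without knowing the noise level. For matrices, the nuclear norm estimator attains the optimal remainders. For tubes of length $n_3$, every data-independent convex penalty loses a worst-case factor of order at least $\min(n_3,d/r)$. We also show that the previously stated tensor inequality needs a larger constant for its own estimator, and we prove a corrected version.

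**Keywords:** tensor completion; tubal SVD; sharp oracle inequality; optimal constant

## 1. Introduction

### 1.1. Motivations and Contributions

In Optical Coherence Tomography (OCT), a volume is acquired one depth profile at a time, and acquisition is faster when only some of the profiles are measured. Assoweh, Chrétien and Tamadazte [1] treated the resulting completion problem with the tubal SVD of Kilmer and Martin [2]. Their estimator $\hat A^\lambda$ of $A_0\in\mathbb R^{n_1\times n_2\times n_3}$ penalises the sum of the Euclidean norms of the singular tubes.

Their main theorem [1, Theorem 5] concerns a convex set $\mathbb A$ and a design with lower isometry constant $\rho$. It states that if the stochastic error $M$ satisfies $2\|M\|_{S_\infty}\le\lambda$, then

$$\|\hat A^\lambda-A_0\|_{L_2(\Pi)}^2\le\inf_{A\in\mathbb A}\Big\{\|A-A_0\|_{L_2(\Pi)}^2+\Big(\frac{1+\sqrt2}{2}\Big)^2\rho^2\lambda^2\operatorname{rank}(A)\Big\}.\tag{1}$$

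The notation is recalled in Sections 2 and 3. The hypothesis on $M$ is a weak one: it bounds a sum of squares over all depth frequencies, and does not say which frequencies carry the noise.

We ask what the best inequality of this form is, over all estimators and under the same hypotheses, with $\mathbb A$ closed. Put $d=\min(n_1,n_2)$ and

$$\varphi_\theta(r)=\rho^2\lambda^2\Big(\theta r+\frac{(1-\theta)^2}{4}\,d\Big).\tag{2}$$

Our contributions are the following.

- We give a penalised estimator, computed by a convex programme, for which (1) holds with constant $1$ in place of $\big(\frac{1+\sqrt2}2\big)^2$ (Theorem 1).
- We prove that a remainder $\varphi(\operatorname{rank}A)$ can be guaranteed **if and only if** $\varphi\ge\varphi_\theta$ for some $\theta\in[0,1]$ (Theorems 2(a) and 4). In particular, the constant $1$ is optimal in every dimension.
- When the ranks $r_k\le d/2$ of the Fourier slices of the oracle are prescribed, we remove both $\lambda$ and the hypothesis on $M$. The remainder becomes $4\rho^2\sum_kr_k(1-r_k/d)\|M^{[k]}\|^2$, which is again optimal (Theorems 2(b) and 4).
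- For $n_3=1$, the nuclear norm estimator with parameter $\theta\lambda$ attains $\varphi_\theta$ (Theorem 3). For general $n_3$, every data-independent convex penalty loses a factor of order at least $\min(n_3,d/r)$ (Theorem 5).

Optimality always refers to guarantees that, like (1), hold for every realisation of the noise satisfying the spectral bound. We make no claim about optimal constants for the average risk under a particular noise law.

A change of estimator is necessary. The penalty of [1] is not convex, although the proof of (1) uses convexity, and (1) fails for a $2\times2\times2$ tensor. Section 5.1 gives this example and proves that (1) becomes true when its remainder is multiplied by four.

### 1.2. Background on Oracle Inequalities

#### 1.2.1. Matrices

For $n_3=1$, inequality (1) is Theorem 1 of Koltchinskii, Lounici and Tsybakov [3]. We know of no smaller constant under its hypotheses. At $\lambda=2\|M\|$ its remainder is $(3+2\sqrt2)\rho^2\|M\|^2r$. Theorem 2 of [3] allows a restricted eigenvalue condition but requires $\lambda\ge3\|M\|$, which gives the coefficient $9$ on this scale. Our coefficient is $4$, or $4(1-r/d)$ for a prescribed $r\le d/2$.

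Inequalities with leading constant one have been extended to other losses and penalties [4–6]. A separate line of work removes logarithmic factors from completion rates through better bounds on random matrices [7,8]. Such bounds concern the size of the stochastic error, and are complementary to the deterministic inequalities studied here. For Gaussian noise, Donoho and Gavish [9] computed the minimax risk of singular value soft thresholding.

#### 1.2.2. Tensors

Most guarantees for convex methods in the tubal framework use the sum of the nuclear norms of the Fourier slices. This includes exact completion [10] and noisy completion [11]. That penalty is calibrated on the noisiest frequency, and Theorem 5 applies to it. Confidence intervals for noisy tubal completion were recently obtained in [12], under incoherence and signal strength conditions. These works do not address the best remainder in (1).

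### 1.3. Convex and Non-Convex Penalties

Our first penalty is the tubal analogue of the quadratic envelope of the rank [13,14]. For matrices it is Zhang's minimax concave penalty [15] applied to the singular values. We let it use half of the curvature of the loss, an idea taken from $Q$-aggregation [16,17].

Our second construction relaxes column projectors as in matrix perspective relaxations [18]. It then minimises a relaxed worst-case error, in the spirit of the relaxed Chebyshev centre [19]. The main new ingredient is Proposition 1, which shows that this relaxation preserves the optimal constant.

The proof of Theorem 3 bounds the error by a distance to a scaled subdifferential, a device familiar from denoising [20]. Limitations of convex penalties for other structured models appear in [21,22].

### 1.4. Plan of the Paper

Section 2 fixes the tensor notation. Section 3 describes the model and the estimators. Section 4 contains the upper and lower bounds. Section 5 examines the estimator of [1] and the sampling of depth profiles, and Section 6 concludes. The probabilistic estimates are in Appendix A.

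## 2. Background on Tensors, t-SVD

### 2.1. Basic Notations

Let $\mathbb T=\mathbb R^{n_1\times n_2\times n_3}$, with its canonical scalar product and Frobenius norm $\|\cdot\|_F$. After transposing the frontal slices if necessary, we assume $d=n_1\le n_2$.

For complex matrices, $\langle P,Q\rangle=\operatorname{Re}\operatorname{tr}(P^*Q)$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values, with $\sigma_j=0$ for $j>d$. The Euclidean norm of a vector is $|\cdot|$.

**Definition 1 (Fourier slices).** For $A\in\mathbb T$ and $k\in\mathbb Z/n_3\mathbb Z$, set

$$A^{[k]}=n_3^{-1/2}\sum_{l=1}^{n_3}e^{-2\pi\mathrm ik(l-1)/n_3}A(:,:,l).$$

A family of matrices arises in this way exactly when $A^{[-k]}=\overline{A^{[k]}}$. Moreover, $\langle A,B\rangle=\sum_k\langle A^{[k]},B^{[k]}\rangle$.

### 2.2. The t-SVD, Rank and Norms

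The t-SVD [2] consists of an SVD of each Fourier slice, with the singular values in decreasing order. By Parseval's identity, the $j$th singular tube has Euclidean norm

$$s_j(A)=\Big(\sum_k\sigma_j(A^{[k]})^2\Big)^{1/2}.$$

**Definition 2.** The tubal rank, and the spectral norm and tubal nuclear "norm" of [1], are

$$\operatorname{rank}(A)=\max_k\operatorname{rank}A^{[k]},\qquad\|A\|_{S_\infty}=s_1(A)=\Big(\sum_k\|A^{[k]}\|^2\Big)^{1/2},\qquad\|A\|_\circledast=\sum_js_j(A).$$

The tubal rank is subadditive, and $\|\cdot\|_{S_\infty}$ is a norm dominated by $\|\cdot\|_F$. The Eckart–Young theorem, applied to each slice, gives

$$\min_{\operatorname{rank}(B)\le r}\|A-B\|_F^2=\sum_{j>r}s_j(A)^2.\tag{3}$$

For a real matrix $Q$ and a unit vector $c\in\mathbb R^{n_3}$, let $Q\otimes c$ be the tensor with frontal slices $c_lQ$. Then $s_j(Q\otimes c)=\sigma_j(Q)$. For $S\subseteq\{1,\dots,d\}$, let $J_S$ be the $d\times n_2$ matrix with ones at $(j,j)$, $j\in S$, and zeros elsewhere. Put $J=J_{\{1,\dots,d\}}$.

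## 3. Measurement Model and the Estimators

### 3.1. The Observation Model

We observe square integrable pairs $(X_i,Y_i)\in\mathbb T\times\mathbb R$ such that

$$Y_i=\langle X_i,A_0\rangle+\xi_i,\qquad\mathbb E[\xi_i\mid X_i]=0,\qquad i=1,\dots,n.$$

Independence is not needed. As in [1,3], the design distribution is known, and

$$\|A\|_{L_2(\Pi)}^2=\frac1n\sum_i\mathbb E\langle A,X_i\rangle^2,\qquad M=\frac1n\sum_i\big(Y_iX_i-\mathbb E[Y_iX_i]\big).$$

Define the error and the empirical criterion by

$$R(A)=\|A-A_0\|_{L_2(\Pi)}^2,\qquad\ell(A)=\|A\|_{L_2(\Pi)}^2-\Big\langle\frac2n\sum_iY_iX_i,A\Big\rangle.$$

Expanding the squares gives

$$R(B)-R(A)=\ell(B)-\ell(A)+2\langle M,B-A\rangle.\tag{4}$$

**Assumption 1.** The set $\mathbb A\subseteq\mathbb T$ is nonempty, closed and convex, and $\|A\|_{L_2(\Pi)}^2\ge\rho^{-2}\|A\|_F^2$ for all $A\in\mathbb A-\mathbb A$.

This is the assumption of [1], with closedness added so that minimisers exist. The inequality passes from any convex set to its closure. We do not require $A_0\in\mathbb A$.

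**Definition 3 (Orthogonal design).** This is the case $\mathbb A=\mathbb T$, $n=n_1n_2n_3$ and $X_i=\sqrt n\,\rho^{-1}E_i$, where $(E_i)$ is the canonical basis of $\mathbb T$. The observations are then equivalent to $D=\rho^2n^{-1}\sum_iY_iX_i$, and

$$D=A_0+\rho^2M,\qquad R(A)=\rho^{-2}\|A-A_0\|_F^2,\qquad\ell(A)=\rho^{-2}\big(\|A-D\|_F^2-\|D\|_F^2\big).$$

In this design, any given value of $M$ has positive probability for suitable independent symmetric $\xi_i$, each taking at most two values.

### 3.2. The Penalised Estimator

The estimator $\hat A^\lambda$ of [1] minimises $\ell+\lambda\|\cdot\|_\circledast$ over $\mathbb A$. To define ours, let $\lambda>0$ and

$$F(A)=\frac1{2\rho^2}\|A\|_F^2+\frac{\rho^2\lambda^2}2\operatorname{rank}(A).$$

Let $F^*$ be the Fenchel conjugate of $F$, so that $F^{**}$ is its convex envelope. Set

$$P_\lambda(A)=F^{**}(A)-\frac1{2\rho^2}\|A\|_F^2,\qquad\tilde A^\lambda=\operatorname*{argmin}_{A\in\mathbb A}\{\ell(A)+P_\lambda(A)\}.\tag{5}$$

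The penalty $P_\lambda$ is not convex, but the whole criterion is strongly convex on $\mathbb A$ (Section 4.1). By (3),

$$F^*(Z)=\frac{\rho^2}2\max_{0\le r\le d}\sum_{j\le r}\big(s_j(Z)^2-\lambda^2\big)=\frac{\rho^2}2\sum_j\big(s_j(Z)^2-\lambda^2\big)_+.\tag{6}$$

By von Neumann's trace inequality, $F^{**}(A)$ is therefore the maximum of

$$\sum_{j,k}y_{jk}\,\sigma_j(A^{[k]})-\frac{\rho^2}2\sum_j\Big(\sum_ky_{jk}^2-\lambda^2\Big)_+$$

over the arrays with $y_{1k}\ge\dots\ge y_{dk}\ge0$ and $y_{j,-k}=y_{jk}$. Evaluating the penalty thus takes one t-SVD and a concave maximisation in at most $dn_3$ scalar variables.

### 3.3. The Saddle Point Estimators

Consider tuples $\omega=\big(A,(Z_k,N_k,N_k',U_k,U_k',W_k)_k\big)$. Here $A\in\mathbb A$, $Z_k$ is Hermitian of size $d$, $N_k,N_k'\in\mathbb C^{d\times n_2}$, and $U_k,U_k',W_k$ are Hermitian of size $n_2$. Let $\Omega$ be the convex set of tuples such that, for all $k$ and with $a_k=\rho^{-2}A^{[k]}$,

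$$\begin{pmatrix}Z_k&N_k\\N_k^*&U_k\end{pmatrix}\succeq0,\qquad\begin{pmatrix}I-Z_k&N_k'\\N_k'^*&U_k'\end{pmatrix}\succeq0,\qquad\begin{pmatrix}Z_k&a_k+N_k\\(a_k+N_k)^*&W_k\end{pmatrix}\succeq0.\tag{7}$$

The matrix $Z_k$ stands for the projector onto the column space of $A^{[k]}$. The matrices $N_k$ and $N_k'$ stand for the parts of the noise inside and orthogonal to that space.

We use two choices of numbers $\theta_k\in[0,1]$, a set $\Omega'\subseteq\Omega$ and a function $\gamma$.

**(a) Prescribed noise level.** Given $\lambda>0$ and $\theta\in[0,1]$, take

$$\theta_k=\theta,\qquad\Omega'=\Big\{\omega\in\Omega:\sum_k\|U_k+U_k'\|\le\frac{\lambda^2}4\Big\},\qquad\gamma(\omega)=\frac{\theta\lambda^2}4\max_k\operatorname{tr}Z_k.$$

**(b) Prescribed ranks.** Let $\mathbf r=(r_k)$ be integers in $[0,d]$ such that $\mathbb A_{\mathbf r}=\{A\in\mathbb A:\operatorname{rank}A^{[k]}\le r_k\text{ for all }k\}$ is nonempty. Take

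$$\theta_k=\Big(1-\frac{2r_k}d\Big)_+,\qquad\Omega'=\{\omega\in\Omega:\operatorname{tr}Z_k\le r_k\text{ for all }k\},\qquad\gamma(\omega)=\sum_k\theta_kr_k\|U_k+U_k'\|.$$

In both cases $\Omega'$ is nonempty and convex, $\gamma$ is convex, and

$$\gamma(\omega)\ge\sum_k\theta_k\operatorname{tr}(Z_k)\,\|U_k+U_k'\|\qquad\text{for }\omega\in\Omega'.\tag{8}$$

Define

$$\begin{aligned}K(B,\omega)={}&\ell(B)-\ell(A)+\rho^{-2}\|A\|_F^2+2\sum_k\langle N_k+N_k',B^{[k]}\rangle\\&-\rho^2\sum_k\operatorname{tr}\big(W_k+\theta_k^2U_k+(1-\theta_k)^2U_k'\big)-2\rho^2\gamma(\omega).\end{aligned}$$

The estimator is

$$\check A=\operatorname*{argmin}_{B\in\mathbb A}\ \sup_{\omega\in\Omega'}K(B,\omega).\tag{9}$$

We denote it by $\check A^{\lambda,\theta}$ in case (a) and by $\check A^{\mathbf r}$ in case (b). Problem (9) is convex–concave and contains no rank constraint.

## 4. Main Results

We first show that the value of (9) is nonpositive. We then derive the error bounds and prove that they are optimal. Assumption 1 is in force throughout.

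### 4.1. Preliminary Remarks

By Assumption 1, the quadratic function $\ell-\rho^{-2}\|\cdot\|_F^2$ is convex on $\mathbb A$.

We use the following standard fact. Let $L:\mathbb A\to(-\infty,\infty]$ be proper and lower semicontinuous, with $L-\mu\|\cdot\|_F^2$ convex for some $\mu>0$. Then $L$ has compact sublevel sets and a unique minimiser $B$, and

$$L(A)\ge L(B)+\mu\|A-B\|_F^2\qquad\text{for all }A\in\mathbb A.\tag{10}$$

This applies to the criterion in (5) with $\mu=1/(2\rho^2)$, and to $K(\cdot,\omega)$ with $\mu=\rho^{-2}$. Also, $K(B,\cdot)$ is concave on $\Omega'$.

### 4.2. An Inequality for Relaxed Projectors

**Lemma 1.** *For $z,\theta\in[0,1]$ and $\alpha,\beta\ge0$,*

$$\big(\sqrt{1-z}\,\alpha+\sqrt z\,\beta\big)^2\le(1+\theta^2)\alpha^2+(1-\theta)^2\beta^2+2\theta z(\alpha^2+\beta^2).$$

**Proof.** By homogeneity, assume $\alpha^2=q$ and $\beta^2=1-q$, and put $t=z+q$. We have

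$$2\sqrt{z(1-z)q(1-q)}\le z(1-z)+q(1-q),$$

so the left side is at most $2t-t^2$. The right side equals $(1-\theta)^2+2\theta t$, which exceeds $2t-t^2$ by $(1-\theta-t)^2$. ∎

**Proposition 1.** *Let $a,Z,N,N',U,U',W$ satisfy (7), with the index $k$ omitted. For every $\theta\in[0,1]$,*

$$\|a\|_F^2+2\langle N+N',a\rangle\le\operatorname{tr}\big(W+\theta^2U+(1-\theta)^2U'\big)+2\theta\operatorname{tr}(Z)\,\|U+U'\|.$$

**Proof.** The constraints imply $0\preceq Z\preceq I$. After a unitary change of basis in $\mathbb C^d$, we may assume that $Z$ is diagonal. By the Schur complement criterion, with pseudoinverses in the singular case, there are matrices $G,G',V$ such that

$$N=Z^{1/2}G,\qquad N'=(I-Z)^{1/2}G',\qquad a+N=Z^{1/2}V,$$

$$G^*G\preceq U,\qquad G'^*G'\preceq U',\qquad V^*V\preceq W.$$

Fix a row index. Let $z$ be the corresponding diagonal entry of $Z$, and let $x$, $y$ and $x+h$ be the corresponding rows of $G$, $G'$ and $V$. The row of $a$ is then $\sqrt z\,h$. The contribution of this row to $\|a\|_F^2+2\langle N+N',a\rangle-\|V\|_F^2$ is

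$$z|h|^2+2\big\langle zx+\sqrt{z(1-z)}\,y,h\big\rangle-|x+h|^2=-(1-z)|h|^2+2\sqrt{1-z}\,\langle w,h\rangle-|x|^2,$$

where $w=\sqrt z\,y-\sqrt{1-z}\,x$. This contribution is at most $|w|^2-|x|^2$.

Choose a unit column vector $e$ with $|we|=|w|$, and put $\alpha=|xe|$, $\beta=|ye|$ and $u=\|U+U'\|$. Then $\alpha\le|x|$, $\beta\le|y|$, and

$$\alpha^2+\beta^2\le|Ge|^2+|G'e|^2\le u.$$

Since $|w|\le\sqrt{1-z}\,\alpha+\sqrt z\,\beta$, Lemma 1 gives

$$|w|^2-|x|^2\le\theta^2|x|^2+(1-\theta)^2|y|^2+2\theta zu.$$

Now sum over the rows, and use $\|G\|_F^2\le\operatorname{tr}U$, $\|G'\|_F^2\le\operatorname{tr}U'$ and $\|V\|_F^2\le\operatorname{tr}W$. ∎

**Proposition 2.** *In both cases of Section 3.3, problem (9) has a unique solution $\check A$, and $K(\check A,\omega)\le0$ for all $\omega\in\Omega'$.*

**Proof.** Let $\omega\in\Omega'$ have first component $A$. By Proposition 1 and (8),

$$\rho^{-2}K(A,\omega)=\sum_k\Big[\|a_k\|_F^2+2\langle N_k+N_k',a_k\rangle-\operatorname{tr}\big(W_k+\theta_k^2U_k+(1-\theta_k)^2U_k'\big)\Big]-2\gamma(\omega)\le0.$$

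Hence $\inf_{B\in\mathbb A}K(B,\omega)\le0$ for every $\omega\in\Omega'$.

Let $\mathcal C$ be the convex hull of finitely many points of $\Omega'$. Sion's theorem [23] allows the infimum and supremum of a continuous convex–concave function on a product of convex sets to be exchanged when one of the sets is compact. Thus

$$\inf_{B\in\mathbb A}\max_{\omega\in\mathcal C}K(B,\omega)=\sup_{\omega\in\mathcal C}\inf_{B\in\mathbb A}K(B,\omega)\le0.$$

The infimum on the left is attained, by Section 4.1. The compact sets $\{B\in\mathbb A:K(B,\omega)\le0\}$, $\omega\in\Omega'$, therefore have the finite intersection property, and so they have a common point.

The function $\sup_\omega K(\cdot,\omega)$ is nonpositive at that point. It is also lower semicontinuous and strongly convex. It thus has a unique minimiser, at which it is nonpositive. ∎

### 4.3. Error Bounds

**Theorem 1.** *Under Assumption 1, for every $\lambda>0$ and every realisation of the data,*

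$$\|\tilde A^\lambda-A_0\|_{L_2(\Pi)}^2\le\inf_{A\in\mathbb A}\Big\{\|A-A_0\|_{L_2(\Pi)}^2+\rho^2\lambda^2\operatorname{rank}(A)\Big\}+\frac{\rho^2}2\sum_j\big(4s_j(M)^2-\lambda^2\big)_+.$$

*The last sum vanishes when $\lambda\ge2\|M\|_{S_\infty}$.*

**Proof.** Fix $A\in\mathbb A$ and put $\kappa=\frac12\rho^2\lambda^2\operatorname{rank}(A)$. Since $F^{**}\le F$, we have $P_\lambda(A)\le\kappa$.

For every $B\in\mathbb T$, the Fenchel–Young inequality gives $2\langle M,B-A\rangle\le F(B-A)+F^*(2M)$. By subadditivity of the rank, it follows that

$$2\langle M,B-A\rangle+\frac{\|B\|_F^2-\|B-A\|_F^2}{2\rho^2}-\kappa-F^*(2M)\le F(B).$$

The left side is affine in $B$, so it is also at most $F^{**}(B)$. Equivalently,

$$2\langle M,B-A\rangle\le P_\lambda(B)+\frac{\|B-A\|_F^2}{2\rho^2}+\kappa+F^*(2M).$$

For $B=\tilde A^\lambda$, inequality (10) gives

$$\ell(B)-\ell(A)\le P_\lambda(A)-P_\lambda(B)-\frac{\|B-A\|_F^2}{2\rho^2}.$$

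Adding the last two inequalities and using (4), we get $R(\tilde A^\lambda)-R(A)\le2\kappa+F^*(2M)$. Formula (6) completes the proof. ∎

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $\theta\in[0,1]$ and $\lambda\ge2\|M\|_{S_\infty}$, then*

$$\|\check A^{\lambda,\theta}-A_0\|_{L_2(\Pi)}^2\le\inf_{A\in\mathbb A}\Big\{\|A-A_0\|_{L_2(\Pi)}^2+\varphi_\theta(\operatorname{rank}A)\Big\}.\tag{11}$$

*(b) Put $\bar r_k=\min(r_k,d/2)$. For every realisation of the data,*

$$\|\check A^{\mathbf r}-A_0\|_{L_2(\Pi)}^2\le\inf_{A\in\mathbb A_{\mathbf r}}\|A-A_0\|_{L_2(\Pi)}^2+4\rho^2\sum_k\bar r_k\Big(1-\frac{\bar r_k}d\Big)\|M^{[k]}\|^2.$$

*If all the $r_k$ equal $r\le d/2$, the remainder is $4\rho^2\|M\|_{S_\infty}^2\,r(1-r/d)$.*

**Proof.** Fix $A\in\mathbb A$ in case (a), and $A\in\mathbb A_{\mathbf r}$ in case (b). Put $q_k=\operatorname{rank}A^{[k]}$ and $\delta_k=\|M^{[k]}\|$. Let $Z_k$ be the orthogonal projector onto the column space of $A^{[k]}$, and set

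$$N_k=Z_kM^{[k]},\qquad N_k'=(I-Z_k)M^{[k]},$$

$$U_k=N_k^*N_k,\qquad U_k'=N_k'^*N_k',\qquad W_k=(a_k+N_k)^*(a_k+N_k).$$

The three matrices in (7) are the Gram matrices of $(Z_k,N_k)$, $(I-Z_k,N_k')$ and $(Z_k,a_k+N_k)$. Also $\operatorname{tr}Z_k=q_k$ and $\|U_k+U_k'\|=\delta_k^2$. The resulting tuple $\omega$ therefore belongs to $\Omega'$ in both cases.

Since $Z_ka_k=a_k$, we have

$$\operatorname{tr}W_k=\|a_k\|_F^2+2\langle a_k,M^{[k]}\rangle+\|N_k\|_F^2.$$

Substituting this into $K$ and using (4) gives

$$K(B,\omega)=R(B)-R(A)-\rho^2\sum_k\Big[(1+\theta_k^2)\|N_k\|_F^2+(1-\theta_k)^2\|N_k'\|_F^2\Big]-2\rho^2\gamma(\omega).$$

Now $\|N_k\|_F^2\le q_k\delta_k^2$ and $\|N_k'\|_F^2\le(d-q_k)\delta_k^2$. Proposition 2 thus yields

$$R(\check A)-R(A)\le\rho^2\sum_k\big[(1-\theta_k)^2d+2\theta_kq_k\big]\delta_k^2+2\rho^2\gamma(\omega).$$

In case (a), we have $q_k\le\operatorname{rank}(A)$, $\sum_k\delta_k^2\le\lambda^2/4$ and $\gamma(\omega)=\theta\lambda^2\operatorname{rank}(A)/4$. The right side is then at most $\varphi_\theta(\operatorname{rank}A)$.

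In case (b), it is at most $\rho^2\sum_k[(1-\theta_k)^2d+4\theta_kr_k]\delta_k^2$. For our choice of $\theta_k$, the bracket equals $4\bar r_k(1-\bar r_k/d)$. ∎

For matrices, $\|\cdot\|_\circledast$ is the nuclear norm and $\hat A^\lambda$ is the estimator of [3]. In that case no new estimator is needed.

**Theorem 3.** *Let $n_3=1$ and let Assumption 1 hold. If $\theta\in[0,1]$ and $\lambda\ge2\|M\|$, then the minimiser $\hat A^{\theta\lambda}$ of $\ell+\theta\lambda\|\cdot\|_*$ over $\mathbb A$ satisfies (11).*

**Proof.** Fix $A\in\mathbb A$ of rank $r$, and put $H=\hat A^{\theta\lambda}-A$ and $Q=2M/\lambda$. For every subgradient $G$ of $\|\cdot\|_*$ at $A$, (4) and (10) give

$$R(\hat A^{\theta\lambda})-R(A)\le\lambda\langle Q-\theta G,H\rangle-\rho^{-2}\|H\|_F^2\le\frac{\rho^2\lambda^2}4\|Q-\theta G\|_F^2.$$

It remains to prove that

$$\min_G\|Q-\theta G\|_F^2\le(1-\theta)^2d+4\theta r\qquad\text{whenever }\|Q\|\le1.$$

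The left side is convex in $Q$. We may therefore assume that $Q$ is an extreme point of the unit ball, that is, $QQ^\top=I_d$.

Work in singular bases of $A$, and split $Q$ into four blocks $Q_{11},Q_{12},Q_{21},Q_{22}$, with $Q_{11}$ of size $r\times r$. Put

$$\nu=\sum_j\Big(1-\sqrt{1-\sigma_j(Q_{21})^2}\Big).$$

The relations $Q_{22}Q_{22}^\top=I-Q_{21}Q_{21}^\top$ and $Q_{11}^\top Q_{11}\preceq I-Q_{21}^\top Q_{21}$ show that

$$\|Q_{22}\|_*=d-r-\nu,\qquad\|Q_{11}\|_*\le r-\nu.$$

Choose $O$ with $OO^\top=I_{d-r}$ and $\langle O,Q_{22}\rangle=\|Q_{22}\|_*$. Then $G=\operatorname{diag}(I_r,O)$ is a subgradient at $A$, and

$$\langle Q,G\rangle\ge\|Q_{22}\|_*-\|Q_{11}\|_*\ge d-2r.$$

Hence $\|Q-\theta G\|_F^2\le(1+\theta^2)d-2\theta(d-2r)=(1-\theta)^2d+4\theta r$. ∎

### 4.4. Optimality of the Bounds

An estimator is a function of the observations. It may depend on the design distribution and on $\mathbb A,\rho,\lambda$, but not on $A_0$ or on the law of the noise.

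**Definition 4.** Fix $n_1,n_2,n_3$ and $\rho,\lambda>0$. A function $\varphi:\{0,\dots,d\}\to\mathbb R$ is an *attainable remainder* if the following holds for every design and set $\mathbb A$ satisfying Assumption 1. There is an estimator $\bar A$ such that, for all $A_0$ and all noise laws,

$$R(\bar A)\le\inf_{A\in\mathbb A}\{R(A)+\varphi(\operatorname{rank}A)\}$$

almost surely on the event $\{2\|M\|_{S_\infty}\le\lambda\}$.

**Theorem 4.** *(i) A function $\varphi$ is an attainable remainder if and only if $\varphi\ge\varphi_\theta$ for some $\theta\in[0,1]$. In particular, $r\mapsto C\rho^2\lambda^2r$ is attainable if and only if $C\ge1$.*

*(ii) Let $r_k=r_{-k}$ be integers in $[0,d/2]$, and let $\delta_k=\delta_{-k}\ge0$. In the orthogonal design, for every estimator $\bar A$ there are a tensor $A_0$ with $\operatorname{rank}A_0^{[k]}\le r_k$ and a value of $M$ with $\|M^{[k]}\|=\delta_k$ such that*

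$$R(\bar A)\ge4\rho^2\sum_kr_k(1-r_k/d)\,\delta_k^2.$$

**Proof.** (i) Sufficiency is Theorem 2(a). For necessity, take the orthogonal design, and put $b=\rho^2\lambda/2$ and $c=(1,0,\dots,0)$. Let the entries $(j,j,1)$ of $\rho^2M$ be independent and uniform on $\{-b,b\}$, and let the other entries vanish. Then $2\|M\|_{S_\infty}=\lambda$ always.

Under each of the targets $A_0=2bJ_S\otimes c$, the observation $D=bJ\otimes c$ has probability $2^{-d}$. Let $B$ be the value of the estimator at this observation. Define $\theta\in\mathbb R$ by $\sum_jB(j,j,1)=(1-\theta)bd$. By the Cauchy–Schwarz inequality,

$$\sum_jB(j,j,1)^2\ge(1-\theta)^2b^2d.$$

Apply the oracle inequality with $A=A_0$, and average over the sets $S$ of size $r$. We obtain

$$\rho^2\varphi(r)\ge\sum_jB(j,j,1)^2-\frac{4br}d\sum_jB(j,j,1)+4b^2r\ge b^2\big[(1-\theta)^2d+4\theta r\big].$$

Thus $\varphi\ge\varphi_\theta$, with one value of $\theta$ for all $r$. It remains to bring $\theta$ into $[0,1]$.

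If $\theta>1$, then $\varphi_\theta\ge\varphi_1$. If $\theta<0$, take $A_0=0$ and $A=tJ_S\otimes c$ with $|S|=r$, and let $t\downarrow0$. This gives $\rho^2\varphi(r)\ge\|B\|_F^2\ge b^2d$, so $\varphi\ge\varphi_0$.

Finally, $\varphi(0)=0$ forces $\theta=1$, which proves the last assertion.

(ii) Fix the observation $D^{[k]}=\rho^2\delta_kJ$, and let $B$ be the value of the estimator there. Let $A_0^{[k]}=2\rho^2\delta_kJ_{S_k}$, where $S_k=S_{-k}$ is a uniformly random set of size $r_k$. Then $M^{[k]}=\delta_k(J-2J_{S_k})$ has norm $\delta_k$, and

$$\mathbb E\|B-A_0\|_F^2\ge\mathbb E\|A_0-\mathbb EA_0\|_F^2=4\rho^4\sum_kr_k(1-r_k/d)\,\delta_k^2.$$

Some choice of the sets $S_k$ therefore gives the claimed bound. ∎

### 4.5. The Cost of a Convex Penalty

Theorem 3 has no analogue for long tubes, even up to a constant factor and even if the penalty is tuned to the rank.

**Theorem 5.** *Consider the orthogonal design, and let $1\le r\le d$. Let $h:\mathbb T\to(-\infty,\infty]$ be proper, convex, lower semicontinuous and independent of the data. Suppose that the minimiser $\hat A_h$ of $\ell+h$ satisfies $R(\hat A_h)\le\kappa$ whenever $\operatorname{rank}(A_0)\le r$ and $2\|M\|_{S_\infty}\le\lambda$. Then*

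$$\kappa\ge\frac{\rho^2\lambda^2}{32}\min(n_3r,\,2d).$$

**Proof.** Put $b=\rho^2\lambda/2$ and $\varepsilon=\rho\sqrt\kappa$. The Moreau envelope

$$g(D)=\min_A\Big\{\frac12\|A-D\|_F^2+\frac{\rho^2}2h(A)\Big\}$$

is convex and differentiable, with $\nabla g(D)=D-\hat A_h(D)$. The hypothesis therefore reads

$$\|\nabla g(B+E)-E\|_F\le\varepsilon\qquad\text{if }\operatorname{rank}(B)\le r\text{ and }\|E\|_{S_\infty}\le b.\tag{12}$$

Let $m=\lfloor n_3/2\rfloor+1$. For $1\le j\le m$, let $c_j$ be a real unit vector with Fourier support $\{\pm(j-1)\}$. These supports are disjoint. Fix $t\ge bd/r$. Starting from $B_0=0$, we construct tensors

$$B_j=B_{j-1}+tJ_{S_j}\otimes c_j,\qquad|S_j|=r.$$

All of them have tubal rank at most $r$.

Put $T_j=J\otimes c_j$, so that $\|T_j\|_{S_\infty}=1$ and $\|T_j\|_F^2=d$. The average of $J_S$ over the sets of size $r$ is $(r/d)J$. By convexity, we can choose $S_j$ so that

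$$\begin{aligned}g(B_j)&\ge g\big(B_{j-1}+(tr/d)T_j\big)\\&\ge g(B_{j-1}+bT_j)+(tr/d-b)(bd-\varepsilon\sqrt d)\\&\ge g(B_{j-1})-\varepsilon b\sqrt d+(tr/d-b)(bd-\varepsilon\sqrt d).\end{aligned}$$

The last two steps use the gradient inequality and (12), with $E=bT_j$ and $E=0$ respectively. Summing over $j$ gives

$$g(B_m)-g(0)\ge tmr\big(b-\varepsilon/\sqrt d\big)-O(1)\qquad\text{as }t\to\infty.$$

On the other hand, (12) with $E=0$ gives

$$g(B_m)-g(0)\le\langle\nabla g(B_m),B_m\rangle\le\varepsilon t\sqrt{mr}.$$

Letting $t\to\infty$, we find $b\le\varepsilon\big((mr)^{-1/2}+d^{-1/2}\big)$. Hence $\varepsilon^2\ge b^2\min(mr,d)/4$, and the result follows from $m\ge n_3/2$. ∎

## 5. Examples

### 5.1. The Tubal Nuclear Norm Estimator

When $n_3=2$, a tensor can be identified with its pair of Fourier slices, which are arbitrary real matrices. The tensors

$$\big(\operatorname{diag}(1,0),\operatorname{diag}(1,0)\big)\qquad\text{and}\qquad\big(\operatorname{diag}(1,0),\operatorname{diag}(0,1)\big)$$

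both have $\|\cdot\|_\circledast=\sqrt2$. Their sum has $\|\cdot\|_\circledast=\sqrt5+1>2\sqrt2$. So $\|\cdot\|_\circledast$ is not convex.

**Proposition 3.** *Inequality (1) fails in the orthogonal design with $n_1=n_2=n_3=2$, for a target of tubal rank one.*

**Proof.** Take $\rho=1$, $\lambda=2$ and

$$A_0=\big(\operatorname{diag}(100,0),\operatorname{diag}(1.99,0)\big),\qquad M=\big(0,\operatorname{diag}(-1,1)\big).$$

Then $2\|M\|_{S_\infty}=\lambda$ and $D=\big(\operatorname{diag}(100,0),\operatorname{diag}(0.99,1)\big)$.

For $A\in\mathbb T$, put $x_j=(\sigma_j(A^{[0]}),\sigma_j(A^{[1]}))$. Mirsky's inequality gives

$$\|A-D\|_F^2+2\|A\|_\circledast\ge\sum_{j=1}^2\big(|x_j-y_j|^2+2|x_j|\big),\qquad y_1=(100,1),\quad y_2=(0,0.99).$$

The right side has the unique minimiser $x_1=\tau y_1$, $x_2=0$, where $\tau=1-10001^{-1/2}$. The left side attains this minimum at

$$\hat A^\lambda=\tau\big(\operatorname{diag}(100,0),\operatorname{diag}(0,1)\big).$$

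No other tensor attains it, because the top singular value of each slice of $D$ is simple. Thus

$$R(\hat A^\lambda)=\frac{10000}{10001}+1.99^2+\tau^2>5.94.$$

But (1) with $A=A_0$ would give $R(\hat A^\lambda)\le3+2\sqrt2<5.83$. ∎

The order of magnitude stated in [1] is nevertheless correct.

**Proposition 4.** *Under Assumption 1, if $\lambda\ge2\|M\|_{S_\infty}$, every global minimiser $\hat A^\lambda$ of $\ell+\lambda\|\cdot\|_\circledast$ over $\mathbb A$ satisfies (1) with $(1+\sqrt2)^2$ in place of $\big(\frac{1+\sqrt2}2\big)^2$.*

**Proof.** Write $B=\hat A^\lambda$. Fix $A\in\mathbb A$ of rank $r$, and put $H=B-A$ and $T=\sum_{j>r}s_j(B)$. Comparing the criterion at $B$ and at $(A+B)/2$, and using (4), gives

$$R(B)-R(A)\le2\langle M,H\rangle+\lambda\big(\|A+B\|_\circledast-2\|B\|_\circledast\big)-\frac{\|H\|_F^2}{2\rho^2}.$$

Weyl's inequality in each slice gives $s_{j+r}(E+tA)\le s_j(E)$ for all $E\in\mathbb T$ and $t\in\mathbb R$. Together with trace duality in each slice and the Cauchy–Schwarz inequality, this yields

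$$2\langle M,H\rangle\le\lambda\|H\|_\circledast\le\lambda\big(\sqrt{2r}\,\|H\|_F+T\big).$$

Next, $A+B=2B-H=2A+H$. Mirsky's inequality gives

$$\sum_{j\le r}s_j(A+B)\le2\sum_{j\le r}s_j(B)+\sqrt r\,\|H\|_F,$$

and Weyl's inequality gives

$$\sum_{r<j\le2r}s_j(A+B)\le\sqrt r\,\|H\|_F,\qquad\sum_{j>2r}s_j(A+B)\le T.$$

When these bounds are combined, the terms in $T$ cancel, and

$$R(B)-R(A)\le(2+\sqrt2)\lambda\sqrt r\,\|H\|_F-\frac{\|H\|_F^2}{2\rho^2}\le(1+\sqrt2)^2\rho^2\lambda^2r.\qquad∎$$

### 5.2. Subsampled Depth Profiles

The following model corresponds to the vertical masks used for OCT in [1]. The tube $(j,j')$ is observed when $\eta_{jj'}=1$, where the $\eta_{jj'}$ are independent Bernoulli variables with parameter $p$. An observed tube equals $A_0(j,j',:)+\Xi(j,j',:)$. The tubes of $\Xi$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\eta$, and the covariance $\Sigma$ is arbitrary. Take $\mathbb A=\mathbb T$ and $n=n_1n_2n_3$, and put

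$$v_k^2=\max_{j,j'}|A_0^{[k]}(j,j')|^2+\mathbb E|\Xi^{[k]}(1,1)|^2.$$

**Corollary 1.** *Assume $pn_2\ge\log(2n_2)$. There is an absolute constant $C$ with the following properties.*

*(i) Let $v>0$ satisfy $v^2\ge\sum_kv_k^2$, and take $\lambda=Cv\sqrt{pn_2}/n$. With probability at least $1-2e^{-pn_2}$,*

$$\|\tilde A^\lambda-A_0\|_F^2\le\sum_j\min\Big\{s_j(A_0)^2,\ \frac{C^2v^2n_2}p\Big\}.$$

*(ii) For every choice of $\mathbf r$,*

$$\mathbb E\|\check A^{\mathbf r}-A_0\|_F^2\le\sum_k\sum_{j>r_k}\sigma_j(A_0^{[k]})^2+\frac{Cn_2}p\sum_kr_kv_k^2.$$

**Proof.** In this model $\rho^2=n/p$ and $\|\cdot\|_F^2=\rho^2\|\cdot\|_{L_2(\Pi)}^2$ (Appendix A.1). Part (i) follows from Theorem 1, (3) and Lemma A1. Part (ii) follows from Theorem 2(b) and Lemma A1 when $r_k=r_{-k}$ for all $k$, since the slicewise truncation of $A_0$ is then a real tensor in $\mathbb A_{\mathbf r}$. The slice ranks of a real tensor always have this symmetry, and part (ii) is asserted only for such $\mathbf r$. ∎

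The tuning in (i) needs only one number, however unevenly the signal and the noise are spread over the frequencies. The estimator in (ii) uses neither the $v_k$ nor $\Sigma$.

## 6. Conclusions and Perspectives

Under Assumption 1 and a bound on $\|M\|_{S_\infty}$, the functions (2) are exactly the minimal attainable remainders, and convex optimisation attains each of them. A fixed convex penalty suffices for matrices. For tensors it loses a factor that grows with $\min(n_3,d/r)$.

Two questions remain open here. Propositions 3 and 4 place the best constant for the estimator of [1] between $1.48$ and $5.83$, and we do not know its value. We have also not developed a solver for (5) or (9) at the scale of OCT volumes.

## Appendix A. Some Technical Results

### Appendix A.1. Computation of ρ

In the model of Section 5.2, index the observations by $i=(j,j',l)$, and set $X_i=\eta_{jj'}E_i$ and $\xi_i=\eta_{jj'}\Xi(j,j',l)$. Then

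$$\|A\|_{L_2(\Pi)}^2=\frac pn\|A\|_F^2,\qquad nM=(\eta-p)\circ A_0+\eta\circ\Xi,$$

where $\circ$ denotes entrywise multiplication of each slice by the given matrix. In particular $\rho^2=n/p$.

### Appendix A.2. Control of the Stochastic Error

We use two published results.

- By [24, Theorem 3.1], if $G$ is a standard Gaussian $d\times n_2$ matrix and $Q$ is a zero–one matrix with at most $\Delta$ ones in each row and column, then $\mathbb E\|Q\circ G\|\le C'(\sqrt\Delta+\sqrt{\log d})$ for an absolute constant $C'$.
- By [25, Theorems 5.6 and 6.10], a $v$-Lipschitz function exceeds its mean by more than $v\sqrt{2x}$ with probability at most $e^{-x}$ in two cases: when its argument is a standard Gaussian vector, and when it is convex and its argument has independent coordinates in $[0,1]$.

**Lemma A1.** *In the model of Section 5.2, assume $pn_2\ge\log(2n_2)$ and $v^2\ge\sum_kv_k^2$. For an absolute constant $C_0$, we have $\mathbb E\|nM^{[k]}\|^2\le C_0v_k^2pn_2$ for all $k$. Moreover, with probability at least $1-2e^{-pn_2}$,*

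$$\|nM\|_{S_\infty}\le\big(\sqrt{C_0}+2\sqrt2\big)\,v\sqrt{pn_2}.$$

**Proof.** Let $\Delta$ be the largest row or column sum of $\eta$. Since $\mathbb Ee^\Delta\le2n_2\exp((e-1)pn_2)$, Jensen's inequality gives $\mathbb E\Delta\le e\,pn_2$.

Let $G$ be a standard Gaussian matrix independent of $\eta$. Conditionally on $\eta$, the variance of $\|\eta\circ G\|$ is at most $1$, by the Gaussian Poincaré inequality. The first quoted result therefore gives $\mathbb E\|\eta\circ G\|^2\le C''pn_2$.

The real and imaginary parts of $\eta\circ\Xi^{[k]}$ are each distributed as a multiple of $\eta\circ G$, with factor at most $v_k$. Now let $Q$ be the real or imaginary part of $A_0^{[k]}$, and let $\epsilon$ be a matrix of independent random signs. Symmetrisation, the contraction principle and Jensen's inequality give, in turn,

$$\mathbb E\|(\eta-p)\circ Q\|^2\le4\,\mathbb E\|\epsilon\circ\eta\circ Q\|^2\le4v_k^2\,\mathbb E\|\epsilon\circ\eta\|^2\le2\pi v_k^2\,\mathbb E\|\eta\circ G\|^2.$$

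The first assertion follows by the triangle inequality. Summing it over $k$ shows that $\Phi=\|nM\|_{S_\infty}$ has mean at most $v\sqrt{C_0pn_2}$.

Given $\eta$, the variable $\Phi$ is a Lipschitz function of the standard Gaussian vectors generating $\Xi$, with constant at most $\sqrt{\operatorname{tr}\Sigma}\le v$. The function $\eta\mapsto\mathbb E_\Xi\Phi$ is convex on $[0,1]^{d\times n_2}$. It is also $v$-Lipschitz, because $\|\cdot\|_{S_\infty}\le\|\cdot\|_F$ and

$$\mathbb E|A_0(j,j',:)+\Xi(j,j',:)|^2\le v^2.$$

Applying the second quoted result twice, with $x=pn_2$, completes the proof. ∎
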